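\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{result}[1]{\par\medskip\noindent\textbf{Result #1:}\ \itshape}{\par\medskip}

\title{The Limits of the First-Stage $F$:\\ Sharp $t$-ratio Inference for Over-Identified IV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one instrument, the robust IV $t$-ratio can be compared with 1.96 once the first-stage $F$ exceeds 104.7. This paper shows that with $k\ge2$ instruments no threshold does this job, for the effective $F$ or any other measure of first-stage strength, and determines what must replace 1.96. As the first stage becomes arbitrarily strong, the worst-case rejection probability of the robust 2SLS $t$-test converges to a limit that does not depend on the first stage. The sharp critical value for $t^2$ lies between the $\chi^2_{k-1}$ and $\chi^2_k$ quantiles. At conventional levels it equals the $\chi^2_{k-1}$ quantile for $k\ge9$, and it is strictly larger than that quantile for $k\le4$. With ten instruments, the 1.96 test has size above 92 percent under every threshold, and the sharp critical value is 4.11. A closed-form valid critical value function is provided, along with a new diagnostic that does control the size of the 1.96 test.
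\end{abstract}

\section{Introduction}

Let an outcome $Y$, an endogenous regressor $X$ and a vector $Z$ of $k$ instruments satisfy
\begin{equation}\label{eq:model}
Y=X\beta+u,\qquad X=Z'\pi+v,\qquad E[Zu]=E[Zv]=0,
\end{equation}
after covariates have been partialled out. A typical study reports the two-stage least squares (2SLS) estimate of $\beta$, a standard error that is robust to heteroskedasticity or clustering, and a first-stage $F$ statistic. If $F$ is large, the reader is invited to compare the $t$-ratio with 1.96.

Lee, McCrary, Moreira and Porter (2020) work out what this practice requires when $k=1$. They find that a 5 percent test needs $F>104.7$, and their $tF$ procedure supplies critical values for smaller $F$. These numbers apply under any form of heteroskedasticity or dependence that the variance estimator accommodates, so a reader can use them with nothing but the published $t$ and $F$. Their paper ends by pointing to the over-identified model.

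In that model, the link between $F$ and the size of the $t$-test was established under homoskedasticity (Staiger and Stock, 1997; Stock and Yogo, 2005). For general errors, the recommended diagnostic is the effective $F$ of Montiel Olea and Pflueger (2013). Its theoretical guarantee concerns bias, although the simulations of Andrews, Stock and Sun (2019) suggest that it is informative about size as well.

This paper asks three questions about the robust 2SLS $t$-ratio with $k\ge2$. 1) Can any evidence from the first stage justify the critical value 1.96? 2) If not, what is the smallest critical value that a strong first stage does justify? 3) What should be reported so that 1.96 can be trusted?

The answer to the first question is no. For every strong first stage, there is a covariance structure for the structural error under which $t^2$ is approximately $\chi^2_{k-1}$. With two, three or four instruments, there are structures that are worse still. Whatever threshold is placed on $F$, the nominal 5 percent test has size above 14 percent with three instruments, above 42 percent with five, and above 92 percent with ten. Thus the existence of a number like 104.7 is special to the single-instrument model.

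The answer to the second question is the main theorem. The search over all covariance structures reduces to an extremal problem for the standard normal distribution in $k$ dimensions, and I solve this problem for $k\ge9$. The sharp critical value for $t^2$ is then exactly the $\chi^2_{k-1}$ quantile. The test of Anderson and Rubin (1949), which needs no instrument strength at all, uses $k$ degrees of freedom. An arbitrarily strong first stage therefore saves the $t$-ratio one degree of freedom, where conventional practice assumes that it saves $k-1$. For $2\le k\le8$ I do not obtain a closed form, but the sharp value is located between the $\chi^2_{k-1}$ and $\chi^2_k$ quantiles.

The answer to the third question is a statistic $F^*$ that measures the first stage against the covariance of the structural error. It equals the usual $F$ when $k=1$ or when errors are homoskedastic. A threshold on $F^*/k$ bounds the size distortion uniformly over covariance structures and over $k$. For studies that report only $t$ and the effective $F$, I give a valid critical value function in closed form. Its large-$F$ limit is within one degree of freedom of the best possible.

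Section \ref{sec:practice} sets out the statistics in use and what is known about them. Section \ref{sec:results} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} concludes.

\section{Inference with Several Instruments: Current Practice}\label{sec:practice}

Normalize the instruments to be orthonormal, and let $\hat\delta$ and $\hat\pi$ be the reduced-form and first-stage coefficient vectors. All probabilities below are computed in the standard normal model
\begin{equation}\label{eq:normal}
\begin{pmatrix}\hat\delta\\ \hat\pi\end{pmatrix}\sim
N\left(\begin{pmatrix}\beta\pi\\ \pi\end{pmatrix},
\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}\right),
\end{equation}
where the covariance matrix is positive definite, known to the researcher, and otherwise unrestricted. This is the weak-instrument limit of (\ref{eq:model}) when a consistent robust variance estimator is used (see Andrews, Stock and Sun, 2019).

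Write $\Sigma(b)=\operatorname{Var}(\hat\delta-b\hat\pi)$ and let $|\cdot|$ denote the Euclidean norm. The 2SLS estimator, its robust standard error, the $t$-ratio at the true value, and the effective $F$ are
\[
\hat\beta=\frac{\hat\pi'\hat\delta}{|\hat\pi|^2},\qquad
\widehat{SE}=\frac{\sqrt{\hat\pi'\Sigma(\hat\beta)\hat\pi}}{|\hat\pi|^2},\qquad
t=\frac{\hat\beta-\beta}{\widehat{SE}},\qquad
F=\frac{|\hat\pi|^2}{\tr\Sigma_{22}}.
\]
Set $U=\hat\delta-\beta\hat\pi$ and $V=\hat\pi-\pi$, with variances $\Sigma_U=\Sigma(\beta)$ and $\Sigma_V=\Sigma_{22}$. I call $(\pi,\Sigma_V)$ the \emph{first stage}. An \emph{error structure} is any choice of $\Sigma_U$ and $\operatorname{Cov}(U,V)$ that makes the covariance of $(U,V)$ positive definite. The distribution of every first-stage diagnostic is determined by the first stage. In particular, $E[F]=1+|\pi|^2/\tr\Sigma_V$. The \emph{size} of a test is the supremum of its null rejection probability over first stages and error structures.\footnote{A change of basis for the instruments turns any GMM estimator with a fixed weight matrix into $\hat\beta$, and turns the generalized effective $F$ of Windmeijer (2025) into $F$. All results therefore cover those pairs too, including his GMMf estimator with the robust $F$.}

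Three strands of earlier work are closest to this paper. The first concerns diagnostics. Andrews (2018) gives simulation designs in which 2SLS intervals under-cover although the robust $F$, namely $\hat\pi'\Sigma_V^{-1}\hat\pi/k$, is enormous. In those designs the effective $F$ is small and detects the problem (Windmeijer, 2025). The tests of Montiel Olea and Pflueger (2013), Lewis and Mertens (2022) and Windmeijer (2025) are built around the Nagar (1959) bias relative to a worst-case benchmark. Windmeijer (2022) notes that the Stock--Yogo size tables carry over to GMMf when the blocks of the covariance matrix are proportional. The failure studied here occurs while the robust, non-robust and effective $F$ all diverge.

The second strand obtains valid tests from the full covariance matrix. It includes the conditional tests of Moreira (2003) and Kleibergen (2005), and the robust conditional Wald test of Lee, McCrary, Moreira, Porter and Yap (2023). These are available to an author with the data, but cannot be computed from a published $t$ and $F$.

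The third strand studies Wald statistics at singular hypotheses. Drton and Xiao (2016) and Dufour, Renault and Zinde-Walsh (2013) derive chi-squared bounds for self-normalized polynomials in normal variables. The elementary $\chi^2_k$ bound below is a Cauchy--Schwarz bound of that kind. The sharp $\chi^2_{k-1}$ bound needs a different argument, since it is false in low dimensions.

\section{Valid $t$-based Inference: Results and Implications}\label{sec:results}

Throughout, $k\ge2$ unless stated otherwise, $G_j(c)=\Pr[\chi^2_j>c^2]$, and $q_j$ is the $1-\alpha$ quantile of $\chi^2_j$.

\subsection{The $t$-ratio with an Arbitrarily Strong First Stage}

An example shows the mechanism. Let
\[
\tilde t=\frac{\hat\pi'U}{\sqrt{\hat\pi'\Sigma_U\hat\pi}}
\]
be the $t$-ratio with its variance evaluated at the true $\beta$. It is close to $t$ when $F$ is large.

\medskip\noindent\textbf{Example (a multi-site experiment).} An instrument is randomized in each of $k$ equal sites and interacted with site indicators. The first stage is homoskedastic, with $\Sigma_V=I$, and only site 1 responds, so $\pi=(\pi_1,0,\dots,0)'$. In site 1, $U_1=y/\sqrt\kappa$, where $\kappa\ge1$ and $y$ is standard normal and independent of $V$. In the other sites, $U_j$ has variance one and correlation $\rho$ with $V_j$. Let $\pi_1\to\infty$, $\pi_1/\sqrt\kappa\to\varepsilon$ and $\rho\to1$. Then $F\to\infty$, while $\tilde t$ and $t$ converge in distribution to
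\begin{equation}\label{eq:example}
\frac{R^2+\varepsilon y}{\sqrt{R^2+\varepsilon^2}},\qquad R^2=\sum_{j\ge2}V_j^2\sim\chi^2_{k-1}.
\end{equation}
At $\varepsilon=0$ this is $R$. The bias contributed by the unresponsive sites vanishes, as a large effective $F$ promises. The standard error vanishes just as fast.

\medskip
To describe the worst case, let $z=(x',y)'$ be standard normal, with $x\in\R^{k-1}$ and $y\in\R$. For an affine map $w:\R^{k-1}\to\R^k$ that is not identically zero, define
\begin{equation}\label{eq:S}
T_w=\frac{w(x)'z}{|w(x)|},\qquad S_k(c)=\sup_w\Pr\bigl[|T_w|>c\bigr].
\end{equation}
Thus $T_w$ is the component of $z$ along a direction that may depend affinely on all but one of its coordinates. The example corresponds to $w(x)=(x',\varepsilon)'$.

\begin{result}{1a}
Fix $k$ and $c>0$. Along every sequence of first stages with $E[F]\to\infty$, the supremum of $\Pr[|t|>c]$ over error structures converges to $S_k(c)$.
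\end{result}

The limit is the same for all sequences. It does not help that the first stage is homoskedastic, or that each instrument is strong on its own. The next result evaluates the limit.

\begin{result}{1b}
For all $c>0$, $G_{k-1}(c)\le S_k(c)\le G_k(c)$. If $k\ge9$ and $c\le(k-1)^2/11$, then
\[
S_k(c)=G_{k-1}(c).
\]
\end{result}

The range of $c$ covers every significance level $\alpha\ge10^{-4}$.\footnote{Put $N=k-1$. For $N=8$, $G_8(64/11)=e^{-a}(1+a+a^2/2+a^3/6)$ with $a=2048/121$, which is below $5\times10^{-5}$. For $N\ge9$, Chernoff's bound gives $G_N(N^2/11)\le(re^{1-r})^{N/2}$ with $r=N^3/121>6$, which is below $10^{-6}$.} The equality might look like a count of degrees of freedom, but no such count can prove it, because it fails for small $k$.

\begin{result}{1c}
If $k\in\{2,3,4\}$, then $S_k(c)>G_{k-1}(c)$ for every $c>0$. In particular, the conventional critical value is too small even when $k=2$.
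\end{result}

\noindent\textbf{Remark.} The lower bounds in Results 1b and 1c both come from (\ref{eq:example}). They arise with independent observations and ordinary heteroskedasticity. For $k\ge9$, Result 1b says that clustering and serial correlation cannot make matters worse.

\subsection{Thresholds for $F$ and Other First-Stage Rules}

Consider the rule that rejects when $|t|>c$ and $F>\bar F$. Call $c$ \emph{attainable} at level $\alpha$ if this rule has size at most $\alpha$ for some finite $\bar F$. The \emph{sharp critical value} $c_k^*$ is the infimum of the attainable values. With one instrument, Lee et al.\ (2020) find that 1.96 is attainable at the 5 percent level.

\begin{result}{2a}
For every finite $\bar F$, the size of the rule $\{|t|>c\}\cap\{F>\bar F\}$ is at least $S_k(c)$. It converges to $S_k(c)$ as $\bar F\to\infty$.
\end{result}

\begin{result}{2b}
The sharp critical value satisfies $\sqrt{q_{k-1}}\le c_k^*\le\sqrt{q_k}$. If $k\ge9$ and $\alpha\ge10^{-4}$, then $c_k^*=\sqrt{q_{k-1}}$. If $k\le4$, then $c_k^*>\sqrt{q_{k-1}}$.
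\end{result}

Table \ref{tab:one} gives the magnitudes. With nine instruments the conventional interval must be doubled in length, however high the threshold.

\begin{table}[ht]
\centering
\caption{Size of the 1.96 Test and Sharp 5 Percent Critical Values as $\bar F\to\infty$}\label{tab:one}
\medskip
\begin{tabular}{rcc}
\toprule
$k$ & Limiting size $S_k(1.96)$ & Sharp critical value $c_k^*$\\
\midrule
2 & between 0.050 and 0.146 & between 1.96 and 2.45\\
3 & between 0.146 and 0.279 & between 2.45 and 2.80\\
4 & between 0.279 and 0.428 & between 2.80 and 3.08\\
5 & between 0.428 and 0.572 & between 3.08 and 3.33\\
9 & 0.871 & 3.94\\
10 & 0.922 & 4.11\\
30 & 1.000 & 6.52\\
\bottomrule
\end{tabular}

\medskip
{\footnotesize Entries are rounded chi-squared probabilities and quantiles. Lower bounds are strict for $k\le4$.}
\end{table}

The obstacle is not the choice of $F$, or the use of a single threshold.

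\begin{result}{2c}
Let $\hat c\in[0,\infty]$ be any measurable function of $(\hat\pi,\Sigma_V)$ such that the test $|t|>\hat c$ has size at most $\alpha$. Along every sequence of first stages with $E[F]\to\infty$, and for every $c>0$,
\[
\liminf\Pr[\hat c>c]\ge S_k(c)-\alpha .
\]
\end{result}

With ten instruments, for instance, any valid 5 percent rule based on the first stage must refuse to use 1.96 at least 87 percent of the time, even as the first stage becomes infinitely strong.

\subsection{Valid Procedures: Using $t$ and $F$, and the Statistic $F^*$}

The following rule is for a reader who has only $t$, $k$ and the effective $F$.

\begin{result}{3a}
Let
\[
c_k(F)=\frac{\sqrt{q_k}}{1-\sqrt{q_k/F}}\quad\text{if }F>q_k,\qquad c_k(F)=\infty\quad\text{otherwise}.
\]
Then $\hat\beta\pm c_k(F)\,\widehat{SE}$ covers $\beta$ with probability at least $1-\alpha$, for every first stage and error structure.
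\end{result}

For example, $k=3$ and $F=100$ give a 5 percent critical value of 3.88. The proof is a simple projection argument, and one might expect the rule to be very wasteful when $F$ is large. It is not. Its limit is $\sqrt{q_k}$, and by Result 2c no valid critical value function has a limit below $\sqrt{q_{k-1}}$.\footnote{The robust $F$ cannot be substituted for the effective $F$ here. In the example, let $\pi_1\to0$, give $U_1$ and $V_1$ standard deviation $\pi_1^2$, and let $\rho\to1$. Then $\hat\beta-\beta\to1$ and $\widehat{SE}\to0$, so $|t|$ and the robust $F$ both diverge.}

To return to 1.96, a diagnostic has to use the outcome equation. Define
\begin{equation}\label{eq:Fstar}
F^*=\inf_{b\in\R}\frac{\hat\pi'\Sigma(b)\hat\pi}{\tr\bigl(\Sigma(b)\Sigma_V\bigr)}.
\end{equation}
This is the smaller root $\lambda$ of the quadratic equation $\det\bigl[\hat\pi'\Sigma_{ij}\hat\pi-\lambda\tr(\Sigma_{ij}\Sigma_{22})\bigr]_{i,j=1,2}=0$. It does not depend on the hypothesized value of $\beta$. It equals $F$ whenever each $\Sigma(b)$ is a multiple of the identity, which includes homoskedastic errors and $k=1$. Let $\kappa$ denote the ratio of the largest to the smallest eigenvalue of $\Sigma_U$, as in the example.

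\begin{result}{3b}
For every $k\ge1$, $c>0$ and $\bar F>0$, and for every first stage and error structure,
\[
\Pr\bigl[\{|t|>c\}\cap\{F^*>\bar F\}\bigr]\le G_1(c)+\frac{0.8\sqrt k+0.6}{\sqrt{\bar F}}.
\]
The same bound holds with $F/\kappa$ in place of $F^*$.
\end{result}

The constants are conservative. The implied scaling of the threshold, however, cannot be improved.

\begin{result}{3c}
For every $\gamma>0$ and every sequence $\kappa=\kappa_k\ge1$, there are multi-site designs with $k\to\infty$ in which $F/(\kappa k)\to\gamma^{-2}$ in probability and $t\to N(\gamma,1)$ in distribution.
\end{result}

\noindent\textbf{Remark.} For a fixed covariance matrix, $t$ is of course asymptotically standard normal as $|\pi|\to\infty$. The worst cases in Result 1a have $\kappa$ growing with $F$. Results 3b and 3c quantify the trade-off: what must be large is $F/(\kappa k)$. A reader who trusts 1.96 on the basis of $F$ is therefore assuming a bound on $\kappa$, a quantity on which the first stage is silent. With one instrument $\kappa=1$, and no such assumption is needed.

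\section{Derivations of the Results}\label{sec:proofs}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Three facts are used repeatedly.

First, $t$ and $\tilde t$ have the same sign, and almost surely
\begin{equation}\label{eq:recip}
\left|\frac1{|t|}-\frac1{|\tilde t|}\right|\le\frac{\sqrt{\hat\pi'\Sigma_V\hat\pi}}{|\hat\pi|^2}\le\frac1{\sqrt F},
\qquad \tilde t^{\,2}\le U'\Sigma_U^{-1}U\sim\chi^2_k .
\end{equation}
To see this, note that $\Sigma(b)=\operatorname{Var}(U-(b-\beta)V)$. The triangle inequality for standard deviations gives, for every vector $a$ and scalar $b$,
\[
\left|\sqrt{a'\Sigma(b)a}-\sqrt{a'\Sigma_Ua}\right|\le|b-\beta|\sqrt{a'\Sigma_Va}.
\]
Put $a=\hat\pi$ and $b=\hat\beta$, and divide by $|\hat\pi'U|=|\hat\beta-\beta|\,|\hat\pi|^2$. The bound on $\tilde t^{\,2}$ is Cauchy--Schwarz. The first part of (\ref{eq:recip}) is an inequality version of the identity linking $t$ and $t_{AR}$ in Lee et al.\ (2020). It implies that $t-\tilde t\to0$ in probability whenever $F\to\infty$ in probability and $\tilde t$ is tight. Since $E|V|^2/|\pi|^2=1/(E[F]-1)$, this applies when $k$ is fixed and $E[F]\to\infty$, whatever the error structures.

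Second, $S_k$ is continuous. For $\lambda>0$, $T_w(z)/\lambda=T_{\tilde w}(z/\lambda)$ with $\tilde w(x)=w(\lambda x)$. Hence $|S_k(\lambda c)-S_k(c)|$ is at most the total variation distance between $N(0,I_k)$ and $N(0,\lambda^{-2}I_k)$, which vanishes as $\lambda\to1$.

Third, let $w_{\mathcal E}$ and $z_{\mathcal E}$ be the projections of vectors $w$ and $z$ on a subspace $\mathcal E$, with $w_{\mathcal E}\ne0$. Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
\frac{(w'z)^2}{|w|^2}\le|z-z_{\mathcal E}|^2+\frac{(w_{\mathcal E}'z_{\mathcal E})^2}{|w_{\mathcal E}|^2}.
\end{equation}

\subsection{The Limiting Problem: Result 1a}

\emph{Upper bound.} Attach any error structure to each first stage in the sequence. Let $P$ be the orthogonal projection on $\pi^\perp$, and put
\[
z=\Sigma_U^{-1/2}U,\qquad m=\Sigma_U^{1/2}\pi,\qquad \zeta=\frac{\pi'V}{|\pi|^2},\qquad w^\circ=m+\Sigma_U^{1/2}PV.
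\]
Then $\tilde t=w'z/|w|$ with $w=\Sigma_U^{1/2}\hat\pi=w^\circ+\zeta m$. Also $E\zeta^2\le1/(E[F]-1)\to0$.

The variable $m'w^\circ/|m|^2$ is normal with mean one. If its variance is positive, its density on $[-1/2,1/2]$ is at most $\sup_{s>0}s^{-1}\phi(1/(2s))=2\phi(1)<1/2$. So in all cases $\Pr[|w^\circ|<a|m|]\le a$ for $0<a\le1/2$. It follows that $|w-w^\circ|/|w^\circ|=|\zeta|\,|m|/|w^\circ|\to0$ in probability, and hence that
\[
t-\frac{w^{\circ\prime}z}{|w^\circ|}\to0\quad\text{in probability.}
\]

Write $V=Cz+e$ with $e$ independent of $z$. Given $e$, the vector $w^\circ$ is an affine function of $z$ whose linear part $\Sigma_U^{1/2}PC$ is singular. Rotate coordinates so that the last axis lies in its kernel. Then $w^{\circ\prime}z/|w^\circ|$ is conditionally of the form (\ref{eq:S}). Therefore $\limsup\Pr[|t|>c]\le S_k(c')$ for every $c'<c$, and continuity of $S_k$ gives the upper bound.

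\emph{Lower bound.} Fix a nonzero affine map $w(x)=a+Bx$. Given a first stage, choose a $(k-1)\times k$ matrix $H$ with $H\pi=0$ and $H\Sigma_VH'=I$. Let $x=HV$, let $y$ be an independent standard normal, and let $z=(x',y)'$. Define
\[
L=\frac{a\pi'}{|\pi|^2}+BH,\qquad U=L'z+\epsilon e,
\]
where $e\sim N(0,I_k)$ is independent of $(V,y)$. For each $\epsilon>0$ this is an error structure. As $\epsilon\to0$, $\tilde t$ converges almost surely to $(L\hat\pi)'z/|L\hat\pi|$, and $L\hat\pi=w(x)+\zeta a$. Now $w(x)\neq0$ almost surely, the law of $z$ is fixed, and $\zeta\to0$ in probability. If $\epsilon$ tends to zero fast enough along the sequence, then $t-T_w\to0$ in probability. Hence $\liminf\Pr[|t|>c]\ge\Pr[|T_w|>c]$. Taking the supremum over $w$ completes the proof. \qed

\subsection{The Sharp Bound $S_k(c)=G_{k-1}(c)$: Result 1b}

The choice $w(x)=(x',0)'$ gives $S_k\ge G_{k-1}$, and $|T_w|\le|z|$ gives $S_k\le G_k$. For the equality, the plan is to use polar coordinates centered at a zero of part of $w$. This reduces the problem to a two-dimensional inequality with a polynomial weight (Lemma \ref{lem:line}). That inequality rests on the sign of a single integral.

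\begin{lemma}\label{lem:integral}
Let $N\ge8$, $|\tau|\le N^2/11$, $m\in\R$ and $\varepsilon>0$. Define
\[
g(\eta)=\tau\sinh\eta-(m+\varepsilon\sinh\eta)\cosh\eta .
\]
Then $\int_0^\infty(\sinh\eta)^N\phi''(g(\eta))\,d\eta\ge0$.
\end{lemma}

\begin{proof}
The integrand changes sign. I add an exact derivative that makes it nonnegative. Dots denote derivatives in $\eta$, and $h=\tanh\eta\in(0,1)$. Differentiation gives
\[
\ddot g=g-3\varepsilon\sinh\eta\cosh\eta,\qquad
\dot g\cosh\eta-g\sinh\eta=\tau-\varepsilon\cosh^3\eta .
\]
Eliminating $\varepsilon$,
\begin{equation}\label{eq:ode}
\ddot g=3h\dot g+d,\qquad d=(1-3h^2)g-\sigma,\qquad \sigma=3\tau h\sqrt{1-h^2}.
\end{equation}
Put
\[
M=\frac{N(N-6)}2\ge8,\qquad p=\frac Nh-3h,\qquad
\Omega=\frac{(\sinh\eta)^N\phi(g)}{\dot g^2+M},\qquad J=\Omega\,(p+g\dot g).
\]
As $\eta\to0$, $J=O(\eta^{N-1})$. As $\eta\to\infty$, $g\sim-\varepsilon e^{2\eta}/4$, so $J\to0$. Thus $\dot J$ integrates to zero.

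Using $\phi'(g)=-g\phi(g)$ and $\phi''(g)=(g^2-1)\phi(g)$, one finds $(\sinh\eta)^N\phi''(g)+\dot J=\Omega\Psi$, where
\[
\Psi=M(g^2-1)+\frac{Np}h+\dot p+3hg\dot g+g\ddot g-\frac{2\dot g\ddot g\,(p+g\dot g)}{\dot g^2+M}.
\]
It suffices to show $\Psi\ge0$. Let
\[
\omega_1=\frac{M-\dot g^2}{M+\dot g^2},\qquad \omega_2=\frac{2\sqrt M\,\dot g}{M+\dot g^2},
\]
so that $\omega_1^2+\omega_2^2=1$. Substituting (\ref{eq:ode}) gives
\[
\Psi=M(g^2-1)+p^2+\dot p+\omega_1\,(3hp+dg)+\omega_2\left(3h\sqrt M\,g-\frac{pd}{\sqrt M}\right).
\]
The coefficients of $\omega_1$ and $\omega_2$ satisfy
\[
(3hp+dg)^2+\left(3h\sqrt M\,g-\frac{pd}{\sqrt M}\right)^2=\left(9h^2+\frac{d^2}M\right)\left(p^2+Mg^2\right).
\]
So the last two terms of $\Psi$ sum to at least $-\frac12(9h^2+d^2/M+p^2+Mg^2)$, and
\begin{equation}\label{eq:twoPsi}
2\Psi\ge\left(Mg^2-\frac{d^2}M\right)+\left(p^2-9h^2-2M\right)+2\dot p .
\end{equation}

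For the first term, Cauchy--Schwarz gives $d^2\le(2|g|+|\sigma|)^2\le M^2g^2+\sigma^2/(1-4/M^2)$. That term is therefore at least $-\sigma^2/(M-4/M)$. The second term equals $N^2(1-h^2)/h^2$, and $\dot p=-(1-h^2)(N/h^2+3)$. Hence
\[
\frac{2\Psi}{1-h^2}\ge\frac{N^2-2N}{h^2}-6-\frac{9\tau^2h^2}{M-4/M}\ge N^2-2N-6-\frac{9\tau^2}{M-4/M}.
\]
Both $(N^2-2N-6)/N^2$ and $(M-4/M)/N^2$ are positive and increasing for $N\ge8$. At $N=8$ their product is $315/4096>9/121$. So $(N^2-2N-6)(M-4/M)\ge9N^4/121\ge9\tau^2$, and $\Psi\ge0$.
\end{proof}

For an integer $n\ge1$ and $r_0\in\R$, let $\nu$ be the measure on pairs $(r,y)\in\R^2$ with density $|r-r_0|^{n-1}\phi(r)\phi(y)$. For $\varepsilon>0$ write
\[
s=r-r_0,\qquad \ell=\sqrt{s^2+\varepsilon^2},\qquad
A(\varepsilon)=\nu\left\{\frac{|sr+\varepsilon y|}{\ell}\le c\right\}.
\]
By dominated convergence, $A(0+)=\nu\{|r|\le c\}$ and $A(\infty)=\nu\{|y|\le c\}$.

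\begin{lemma}\label{lem:line}
If $n\ge7$ and $0<c\le(n+1)^2/11$, then $A$ is nondecreasing. In particular, $A(\varepsilon)\ge\nu\{|r|\le c\}$ for all $\varepsilon\in(0,\infty]$.
\end{lemma}

\begin{proof}
For $\tau\in\R$ put $y_\tau=(\tau\ell-sr)/\varepsilon$ and $g_\tau=(\tau s-r\ell)/\varepsilon$. Then
\[
A(\varepsilon)=\int|s|^{n-1}\phi(r)\bigl[\Phi(y_c)-\Phi(y_{-c})\bigr]dr .
\]
Direct calculation shows that $r^2+y_\tau^2=\tau^2+g_\tau^2$ and $\partial y_\tau/\partial\varepsilon=-sg_\tau/(\varepsilon\ell)$. The Gaussian factors justify differentiation under the integral, so for every $n\ge1$ and $c>0$,
\begin{equation}\label{eq:Aprime}
A'(\varepsilon)=\phi(c)\bigl[I(c)-I(-c)\bigr],\qquad
I(\tau)=\int|s|^{n-1}\frac{s}{\varepsilon\ell}\,\phi'(g_\tau)\,dr .
\end{equation}
Now differentiate in $\tau$ and substitute $s=\varepsilon\sinh\eta$, so that $\ell=\varepsilon\cosh\eta$ and $dr=\ell\,d\eta$:
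\[
I'(\tau)=\varepsilon^{n-1}\int_{-\infty}^\infty|\sinh\eta|^{n+1}\,
\phi''\bigl(\tau\sinh\eta-(r_0+\varepsilon\sinh\eta)\cosh\eta\bigr)\,d\eta .
\]
The integral over $\eta>0$ is that of Lemma \ref{lem:integral} with $N=n+1$ and $m=r_0$. Because $\phi''$ is even, the integral over $\eta<0$ is the same with $m=-r_0$. Hence $I'\ge0$ on $[-c,c]$, and $A'\ge0$.
\end{proof}

\noindent\emph{Proof of the equality in Result 1b.} Let $k\ge9$, $c\le(k-1)^2/11$ and $n=k-2$. Fix an affine map $w$. The goal is $\Pr[|T_w|\le c]\ge\Pr[|x|\le c]$.

\emph{Step 1: making the last coordinate of $w$ constant.} Apply one rotation to $x$ and to the first $k-1$ coordinates of $w$, chosen so that the last coordinate of $w$ depends on $x$ only through $x_1$. Write $x=(x_1,\bar x')'$ with $\bar x\in\R^n$, and condition on $x_1$. The last coordinate of $w$ is now a constant $\varepsilon$, and the $n$ coordinates before it have the form $a+B\bar x$.

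If $\varepsilon=0$, then $|T_w|\le|x|$ and there is nothing to prove. Otherwise (\ref{eq:split}) gives $T_w^2\le x_1^2+\bar T^2$, where
\[
\bar T=\frac{(a+B\bar x)'\bar x+\varepsilon y}{\sqrt{|a+B\bar x|^2+\varepsilon^2}}.
\]
Values $|x_1|\ge c$ contribute nothing to $\Pr[|x|\le c]$. For the others, set $c_1^2=c^2-x_1^2$. It suffices to show that
\begin{equation}\label{eq:goal}
\Pr[|\bar T|>c_1]\le\Pr[|\bar x|>c_1]\qquad\text{for }0<c_1\le c .
\end{equation}
Since $\bar T$ is continuous in $B$, Fatou's lemma shows that the left side is lower semicontinuous in $B$. So $B$ may be assumed invertible, and then $a+B\bar x=B(\bar x-x_0)$ for some $x_0\in\R^n$.

\emph{Step 2: polar coordinates around $x_0$.} Write $\bar x=x_0+s\theta$, with $s\in\R$ and $\theta$ on the unit sphere of $\R^n$. Lebesgue measure becomes $\frac12|s|^{n-1}ds\,d\theta$. For fixed $\theta$, put
\[
r_0=\theta'x_0,\qquad r=r_0+s,\qquad x_\perp=x_0-r_0\theta,\qquad \lambda=\theta'B\theta .
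\]
Then $\bar x=x_\perp+r\theta$ and $|\bar x|^2=|x_\perp|^2+r^2$. Thus the conditional law of $(r,y)$ given $\theta$ is proportional to $\nu$.

Apply (\ref{eq:split}) with $\mathcal E$ spanned by $\theta$ and the $y$-axis. Since $B(\bar x-x_0)=sB\theta$,
\[
\bar T^2\le|x_\perp|^2+\frac{(\lambda sr+\varepsilon y)^2}{\lambda^2s^2+\varepsilon^2}.
\]
Suppose $|x_\perp|<c_1$, and let $c_2^2=c_1^2-|x_\perp|^2$. The measure $\nu$ is symmetric in $y$. So Lemma \ref{lem:line} applies with critical value $c_2$ and parameter $|\varepsilon/\lambda|\in(0,\infty]$, and yields
\[
\nu\{|\bar T|\le c_1\}\ge\nu\{|r|\le c_2\}=\nu\{|\bar x|\le c_1\}.
\]
If $|x_\perp|\ge c_1$, then $\nu\{|\bar x|\le c_1\}=0$ and the same comparison is trivial. Integrating over $\theta$ proves (\ref{eq:goal}). \qed

\subsection{Two to Four Instruments: Result 1c}

Take $w(x)=(x',\varepsilon)'$, $n=k-1\le3$ and $r_0=0$. The density of $|x|$ is proportional to $r^{n-1}\phi(r)$, so $\Pr[|T_w|\le c]=A(\varepsilon)/\nu(\R^2)$. This tends to $1-G_{k-1}(c)$ as $\varepsilon\to0$. It is therefore enough to show that $A'(\varepsilon)<0$ for all small $\varepsilon$.

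By (\ref{eq:Aprime}), with $r=\sqrt{\ell^2-\varepsilon^2}$,
\[
I(\tau)=\frac2\varepsilon\int_\varepsilon^\infty r^{n-1}\phi'\!\left(\frac{r(\tau-\ell)}\varepsilon\right)d\ell .
\]
For $\tau=-c$ the integrand is positive. Substituting $r=\varepsilon a$ and using Fatou's lemma,
\[
\liminf_{\varepsilon\to0}\ \varepsilon^{1-n}I(-c)\ge2\int_0^\infty\frac{a^n}{\sqrt{1+a^2}}\,\phi'(-ca)\,da>0 .
\]

For $\tau=c$, take a smooth function $\psi(\ell)\in[0,1]$ that equals one near $c$ and has support in $(3c/4,5c/4)$. Consider first the part of $I(c)$ weighted by $1-\psi$. The range $\ell<c$ contributes a negative amount, and the range $\ell>c$ contributes an amount that is exponentially small in $1/\varepsilon$.

On the support of $\psi$, the variable $\xi=r(c-\ell)$ is a smooth function of $(\ell,\varepsilon^2)$, with $\partial\xi/\partial\ell=c-2\ell<0$ at $\varepsilon=0$. For small $\varepsilon$ it can serve as the variable of integration. Let $f_\varepsilon(\xi)=\psi\,r^{n-1}/|\partial\xi/\partial\ell|$, which has compact support and is smooth in $(\xi,\varepsilon^2)$. Integrating by parts, the part of $I(c)$ weighted by $\psi$ is
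\[
\frac2\varepsilon\int f_\varepsilon(\xi)\,\phi'(\xi/\varepsilon)\,d\xi
=-2\varepsilon\int f_\varepsilon'(\varepsilon a)\,\phi(a)\,da
=-2\varepsilon f_0'(0)+O(\varepsilon^3).
\]
The term of order $\varepsilon^2$ vanishes because $\phi$ is even. Near $\ell=c$ we have $f_0=\ell^{n-1}/(2\ell-c)$, and $d\ell/d\xi=-1/c$ at $\xi=0$. So $f_0'(0)=(3-n)c^{n-4}\ge0$.

Thus $I(c)\le O(\varepsilon^3)$, while $I(-c)$ is at least a positive multiple of $\varepsilon^{n-1}\ge\varepsilon^2$. By (\ref{eq:Aprime}), $A'(\varepsilon)<0$ for small $\varepsilon$. \qed

\subsection{First-Stage Rules: Results 2a, 2b, 2c and 3a}

For Result 2a, fix $\bar F$ and let $E[F]\to\infty$. Then $\Pr[F>\bar F]\to1$ regardless of the error structure, so Result 1a shows that the size is at least $S_k(c)$. For the limit, take $\bar F_j\to\infty$ and any sequence of parameters. Along a subsequence where $E[F]$ is bounded, $\Pr[F>\bar F_j]\to0$ by Markov's inequality. Along a subsequence where $E[F]\to\infty$, Result 1a gives $\limsup\Pr[|t|>c]\le S_k(c)$.

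Consequently $c$ is attainable if $S_k(c)<\alpha$, and is not attainable if $S_k(c)>\alpha$. Result 2b now follows from Results 1b and 1c, because $S_k$ is continuous and nonincreasing, $G_j$ is strictly decreasing, and $\sqrt{q_{k-1}}<(k-1)^2/11$ when $k\ge9$ and $\alpha\ge10^{-4}$.

For Result 2c, note that $\Pr[|t|>c]\le\Pr[|t|>\hat c]+\Pr[\hat c>c]\le\alpha+\Pr[\hat c>c]$. The last probability does not depend on the error structure. Take the supremum over error structures and apply Result 1a.

For Result 3a, $|t|>c_k(F)$ implies $1/|t|+1/\sqrt F<1/\sqrt{q_k}$. By (\ref{eq:recip}), this implies $U'\Sigma_U^{-1}U\ge\tilde t^{\,2}>q_k$. The event $U'\Sigma_U^{-1}U>q_k$ is rejection by the Anderson--Rubin test, which has probability $\alpha$. \qed

\subsection{The Statistic $F^*$: Results 3b and 3c}

I prove Result 3b for any random variable $\tilde F$ that satisfies
\begin{equation}\label{eq:Ftilde}
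\tilde F\le\frac{\hat\pi'\Sigma_U\hat\pi}{\tr(\Sigma_U\Sigma_V)}
\qquad\text{and}\qquad
\tilde F\le\frac{|\hat\pi|^4}{\hat\pi'\Sigma_V\hat\pi}.
\end{equation}
For $F/\kappa$, both inequalities follow from bounding the quadratic forms and the trace by extreme eigenvalues. For $F^*$, the first follows by taking $b=\beta$ in (\ref{eq:Fstar}). Letting $b\to\infty$ gives $F^*\le\hat\pi'\Sigma_V\hat\pi/\tr(\Sigma_V^2)$, which implies the second because $(\hat\pi'\Sigma_V\hat\pi)^2\le|\hat\pi|^4\tr(\Sigma_V^2)$.

Following Moreira (2003) and Kleibergen (2005), condition on the part of the first stage that is independent of $U$. With $z=\Sigma_U^{-1/2}U$, write $w=\Sigma_U^{1/2}\hat\pi=D+Bz$, where $D$ is independent of $z$ and almost surely nonzero. The Frobenius norm of $B$ satisfies $\|B\|^2\le\tr\operatorname{Var}(w)=\tr(\Sigma_U\Sigma_V)$.

Given $D$, let $\theta=D/|D|$, $Q=I-\theta\theta'$, $K=\theta'z$ and $z_\perp=Qz$. Then $K$ is standard normal and independent of $z_\perp$, and
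\[
w'z=(w'\theta)K+K\,z_\perp'B\theta+z_\perp'Bz_\perp .
\]
Put $W=\sqrt{\bar F\tr(\Sigma_U\Sigma_V)}$, $\Delta_1=|z_\perp'B\theta|/W$ and $\Delta_2=|z_\perp'Bz_\perp|/W$. Define $a$ by $1/a=1/c+1/\sqrt{\bar F}$. On the event $\{|t|>c\}\cap\{\tilde F>\bar F\}$, (\ref{eq:recip}) and (\ref{eq:Ftilde}) give $|\tilde t|>a$ and $|w|\ge W$. So on this event
\[
|K|(1+\Delta_1)+\Delta_2>a .
\]

The densities of $|K|$, $\log|K|$ and $1/|K|$ are bounded by $2\phi(0)<0.8$, $2\phi(1)<0.5$ and $4\phi(\sqrt2)<0.6$, respectively. Given $D$ and $z_\perp$, the last display therefore has probability at most
\[
\Pr[|K|>a]+0.5\Delta_1+0.8\Delta_2\le G_1(c)+\frac{0.6}{\sqrt{\bar F}}+0.8(\Delta_1+\Delta_2).
\]
Diagonalizing the symmetric part of $QBQ$, which has rank at most $k-1$, shows that $E[\,|z_\perp'Bz_\perp|\mid D\,]\le\sqrt{k-1}\,\|QBQ\|$. Also $E[\,|z_\perp'B\theta|\mid D\,]\le|QB\theta|$, and $\|QBQ\|^2+|QB\theta|^2\le\|B\|^2$. By Cauchy--Schwarz, $E[\Delta_1+\Delta_2]\le\sqrt k\,\|B\|/W\le\sqrt{k/\bar F}$. This proves Result 3b.

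For Result 3c, take the multi-site example with $\pi_1=k\sqrt\kappa/\gamma$ and $\rho\to1$. In probability, $R^2/k\to1$ and $\hat\pi_1/(k\sqrt\kappa)\to1/\gamma$. Hence $F/(\kappa k)=(\hat\pi_1^2+R^2)/(\kappa k^2)\to\gamma^{-2}$, and
\[
\tilde t=\frac{\hat\pi_1y/\sqrt\kappa+\rho R^2+O_p(\sqrt k)}{\sqrt{\hat\pi_1^2/\kappa+R^2}}=y+\gamma+o_p(1).
\]
Since $F\to\infty$, (\ref{eq:recip}) gives the same limit for $t$. \qed

\section{Conclusion and Extensions}\label{sec:conclusion}

With one instrument, the first stage contains enough information to correct the robust $t$-ratio, and the correction disappears as $F$ grows. With two or more instruments it does not disappear. A reader who knows only that the first stage is strong, and who makes no assumption on the form of heteroskedasticity, must compare $t^2$ with a critical value at least as large as the $\chi^2_{k-1}$ quantile. For nine or more instruments this bound is sharp. Authors can avoid the cost by using the covariance of the outcome equation, either through a conditional test or by reporting a sufficiently large $F^*$.

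Several questions remain. For $5\le k\le8$, I have not determined whether $S_k=G_{k-1}$, and the number nine probably reflects the method of proof. For $k\le4$, the sharp critical value is determined by the finite-dimensional problem (\ref{eq:S}), which would have to be solved numerically. The constants in Result 3b are not sharp, and a tight critical value function in $F^*$ would be the natural counterpart of the $tF$ table. Finally, the analysis assumes one endogenous regressor and a constant coefficient. The lower bounds persist in any larger model that contains this one, including the heterogeneous-effects setting of Ding and Yap (2026) when the same $t$-ratio is used, but the upper bounds would need new arguments.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, T. W., and H. Rubin. 1949. ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations.'' \emph{Annals of Mathematical Statistics} 20: 46--63.

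Andrews, I. 2018. ``Valid Two-Step Identification-Robust Confidence Sets for GMM.'' \emph{Review of Economics and Statistics} 100: 337--348.

Andrews, I., J. H. Stock, and L. Sun. 2019. ``Weak Instruments in Instrumental Variables Regression: Theory and Practice.'' \emph{Annual Review of Economics} 11: 727--753.

Ding, R., and L. Yap. 2026. ``IV Inference Robust to Weak Identification and Treatment Effect Heterogeneity.'' arXiv:2612.42488.

Drton, M., and H. Xiao. 2016. ``Wald Tests of Singular Hypotheses.'' \emph{Bernoulli} 22: 38--59.

Dufour, J.-M., E. Renault, and V. Zinde-Walsh. 2013. ``Wald Tests When Restrictions Are Locally Singular.'' arXiv:1312.0569.

Kleibergen, F. 2005. ``Testing Parameters in GMM without Assuming That They Are Identified.'' \emph{Econometrica} 73: 1103--1123.

Lee, D. S., J. McCrary, M. J. Moreira, and J. Porter. 2020. ``Valid $t$-ratio Inference for IV.'' arXiv:2010.05058. Revised version in \emph{American Economic Review} 112 (2022): 3260--3290.

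Lee, D. S., J. McCrary, M. J. Moreira, J. Porter, and L. Yap. 2023. ``Robust Conditional Wald Inference for Over-Identified IV.'' arXiv:2311.15952.

Lewis, D. J., and K. Mertens. 2022. ``A Robust Test for Weak Instruments with Multiple Endogenous Regressors.'' Federal Reserve Bank of New York Staff Report 1020.

Montiel Olea, J. L., and C. Pflueger. 2013. ``A Robust Test for Weak Instruments.'' \emph{Journal of Business and Economic Statistics} 31: 358--369.

Moreira, M. J. 2003. ``A Conditional Likelihood Ratio Test for Structural Models.'' \emph{Econometrica} 71: 1027--1048.

Nagar, A. L. 1959. ``The Bias and Moment Matrix of the General $k$-Class Estimators of the Parameters in Simultaneous Equations.'' \emph{Econometrica} 27: 575--595.

Staiger, D., and J. H. Stock. 1997. ``Instrumental Variables Regression with Weak Instruments.'' \emph{Econometrica} 65: 557--586.

Stock, J. H., and M. Yogo. 2005. ``Testing for Weak Instruments in Linear IV Regression.'' In \emph{Identification and Inference for Econometric Models}, ed. D. W. K. Andrews and J. H. Stock, 80--108. Cambridge University Press.

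Windmeijer, F. 2022. ``Weak Instruments, First-Stage Heteroskedasticity, the Robust F-Test and a GMM Estimator with the Weight Matrix Based on First-Stage Residuals.'' arXiv:2208.01967.

Windmeijer, F. 2025. ``The Robust F-Statistic as a Test for Weak Instruments.'' \emph{Journal of Econometrics} 247: 105951.

\endgroup
\end{document}
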